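# Symmetry Without Rank-1: A Benign Global Landscape for Lifted Matrix Sensing

Claude

*Autonomous unpublished manuscript*

## Abstract

Tensor lifting can turn spurious solutions of matrix sensing into strict saddles, but existing guarantees cover only tensors that are symmetric and nearly rank-1. We ask whether lifting eliminates spurious solutions or merely moves them to tensors of higher rank. For a rank-1 ground truth, under two positivity conditions and a spectral gap $\gamma$, we prove that it eliminates them. Once the lifting level reaches $K(2/\gamma)^C$, where $K$ is a fourth-moment constant and $C$ is absolute, the lifted ground truth and its negative are the only second-order points over all symmetric tensors. The result applies to the perturbed matrix completion benchmark, with a restricted isometry constant arbitrarily close to 1 and a level independent of the dimension. A level of order $K/\gamma$ can be necessary. Symmetry is also necessary: without it, every spurious solution survives at every level.

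## 1 Introduction

This paper concerns the recovery of a matrix $M^*=zz^\top$, with $z\in\mathbb R^n$ and $n\ge2$, from measurements $b=\mathcal A(M^*)\neq0$. Here $\mathcal A(M)=(\langle A_i,M\rangle)_{i=1}^m$, and the $A_i$ are symmetric. The factorized approach solves

$$\min_{x\in\mathbb R^n}\ \|\mathcal A(xx^\top)-b\|^2\qquad\text{(Unlifted Problem)}.\tag{1}$$

Problem (1) has no spurious solutions if $\mathcal A$ has the restricted isometry property (RIP) with $\delta_2<1/2$, and this bound is sharp [4]. To go beyond it, Ma, Molybog, Lavaei and Sojoudi [2] proposed optimizing over tensors $\mathbf w\in(\mathbb R^n)^{\otimes l}$:

$$\min_{\mathbf w}\ h^l(\mathbf w):=\sum_{i_1,\dots,i_l}\Big(\mathbf w^\top(A_{i_1}\otimes\dots\otimes A_{i_l})\mathbf w-b_{i_1}\cdots b_{i_l}\Big)^2\qquad\text{(Lifted Problem)}.\tag{2}$$

They showed that $\hat x^{\otimes l}$ is a strict saddle of (2) for suitable spurious solutions $\hat x$ and levels $l$. Ma, Lavaei and Sojoudi [1] argued that the restriction to symmetric, rank-1 tensors is crucial, and studied how gradient descent (GD) with a small initialization enforces it implicitly.

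Escaping from $\hat x^{\otimes l}$, however, leads away from the rank-1 tensors, into a space that could contain new local minima. This raises a question: *does lifting ever remove all spurious solutions, including those of high tensor rank, and if so, is symmetry or low rank responsible?*

We show that it does on a class of arbitrarily ill-conditioned problems. On this class symmetry is indispensable, while neither a rank condition nor a small initialization is needed.

### 1.1 Related Works

**Lifted matrix sensing.** The conversion theorem of [2] treats rank-1 critical points far from the ground truth. The work [1] extends the formulation to general rank and considers approximately rank-1 critical points. Shen et al. [3] simulate the lifted escape directions in the original space. These results do not constrain second-order points far from rank-1.

**Other over-parametrizations.** Increasing the search rank gives global guarantees for strongly convex losses [5], and [7] studies factorized landscapes beyond RIP. Convex relaxations solve the benchmark of [6] and rank-1 completion [8]. We claim no computational advantage over these methods. Our subject is the landscape of (2) itself.

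**Sources of the techniques.** Testing stability with a derivative of the solution goes back to Casten and Holland [9] and Matano [10]. Gaussian versions appear in [11, 12]. We also use pseudo-expectations [13], positivity of the partial transpose [14], resampling of coordinates [15], and an iteration in the spirit of hole filling [16].

### 1.2 Main Contributions

1. We give what is, to our knowledge, the first guarantee for (2) that covers all symmetric tensors (Theorem 1). It requires no RIP, and it yields convergence of GD from almost every symmetric initialization.
2. We show that the required level is linear in a fourth-moment constant and polynomial in an inverse spectral gap, with a lower bound of the same form (Proposition 2). Without symmetry, no level suffices (Proposition 1).
3. For operators within an absolute constant of an isometry, we show that every level is benign in every dimension (Theorem 2).

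## 2 Preliminaries

**Definition 1 (Critical points).** A first-order point (FOP) has zero gradient. A second-order point (SOP) also has a positive semidefinite Hessian, and it is *spurious* if it is not a global minimizer. The *symmetric problem* is (2) restricted to the subspace of symmetric tensors.

**Definition 2.** For $X\in\mathbb R^{n\times n}$, let

$$\mathcal G(X)=\sum_i\operatorname{tr}(A_iXA_iX),\qquad U=\sum_ib_iA_i,\qquad H=\sum_iA_izz^\top A_i .$$

The form $\mathcal G$ is a partial transpose of $\mathcal A^*\mathcal A$. The matrix $U$ is the one that drives the early phase of GD in [1].

**Assumption 1.**

- (A1) $\mathcal G(X)\ge0$ for all $X$.
- (A2) $U\succeq0$.
- (A3) $\mathcal G(yz^\top-zy^\top)>0$ for all $y\notin\operatorname{span}(z)$.

Conditions (A1) and (A2) are eigenvalue tests on the data, and (A3) is automatic if $\mathcal G$ is positive definite. Expanding the definitions gives

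$$Hz=Uz,\qquad z^\top Hz=\|b\|^2,\qquad \mathcal G(yz^\top-zy^\top)=2y^\top(H-U)y.\tag{3}$$

Under Assumption 1, therefore, $H\succ0$, and $H^{-1}U$ has eigenvalues $1=c_0>c_1\ge\dots\ge c_{n-1}\ge0$.

**Definition 3 (Gap and fourth-moment constant).**

$$\gamma=1-c_1\in(0,1],\qquad K=\|b\|^2\max_{\|N\|_F=1}\|\mathcal A(H^{-1/2}NH^{-1/2})\|^2\ge1 .$$

Rescaling $\mathcal A$ or $z$ changes neither constant and only rescales the landscape, so we normalize $\|b\|=1$ in Sections 3 and 4. We write $\lesssim$ for inequality up to an absolute constant.

## 3 The Lifted Formulation in Polynomial Coordinates

Choose a basis $y_0=z,y_1,\dots,y_{n-1}$ with $y_a^\top Hy_{a'}=\delta_{aa'}$ and $y_a^\top Uy_{a'}=c_a\delta_{aa'}$. For each tensor mode $i$, introduce commuting variables $\zeta_{ia}$ and $\bar\zeta_{ia}$ for $1\le a<n$, and put $\zeta_{i0}=\bar\zeta_{i0}=1$. All polynomials have real coefficients. A bar exchanges $\zeta$ and $\bar\zeta$, and $|f|^2=f\bar f$.

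The map $y_{a_1}\otimes\dots\otimes y_{a_l}\mapsto\zeta_{1a_1}\cdots\zeta_{la_l}$ identifies tensors with the space $\mathcal V$ of polynomials in $\zeta$ that are affine in each mode. We denote the image of $\mathbf w$ by $g$. The ground truth $z^{\otimes l}$ becomes the constant $1$.

Define a linear averaging operation on mode $i$ by

$$E_i[\zeta_{ia}\zeta_{ia'}\bar\zeta_{ie}\bar\zeta_{ie'}]=\langle\mathcal A(y_ay_{a'}^\top),\mathcal A(y_ey_{e'}^\top)\rangle,\qquad 0\le a,a',e,e'<n.$$

Then $E_i1=1$, and for $a,a'\ge1$,

$$E_i\zeta_{ia}=0,\qquad E_i[\zeta_{ia}\bar\zeta_{ia'}]=\delta_{aa'},\qquad E_i[\zeta_{ia}\zeta_{ia'}]=c_a\delta_{aa'}.\tag{4}$$

A set $B$ of modes is called a *block*. Let $E_B=\prod_{i\in B}E_i$ and $D_B=I-E_B$. Let $E$ average all modes, and note that $E\bar p=Ep$. Put

$$\|p\|^2=E[p\bar p],\qquad \|f\|_4^2=\|f^2\|=\big\||f|^2\big\|.$$

The functional $E$ need not come from a probability measure. We use only the following rules, which remain valid when extra modes are added. A *sum of squares* means $\sum_j|f_j|^2$ with $f_j\in\mathcal V$.

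**Lemma 1.** Under Assumption 1, the following hold for elements of $\mathcal V$.

(a) The form $E[p\bar q]$ is positive semidefinite on $\operatorname{span}\{ff'\}$ and on $\operatorname{span}\{f\bar f'\}$. On both spaces, the $E_B$ are commuting orthogonal projections.

(b) $|E[f_1f_2\bar f_3\bar f_4]|\le\|f_if_j\|\,\|f_{i'}f_{j'}\|$ whenever $\{i,j,i',j'\}=\{1,2,3,4\}$.

(c) The product of two sums of squares has nonnegative average. Also, $E_B|f|^2=\sum_\alpha|f_\alpha|^2$, where the $f_\alpha$ are the coefficients of $f$ as a polynomial in the modes of $B$.

(d) $\|ff'\|\le\|f\|_4\|f'\|_4$ and $\|E_Bf\|_4\le\|f\|_4$, and $\|\cdot\|_4$ satisfies the triangle inequality.

Write $g=\sum_{S\subseteq[l]}g_S$, where $g_S$ collects the monomials that involve exactly the modes in $S$, and let $\tau_S=E[g_S^2]$. By (4), $E[g_Sg_{S'}]=0$ for $S\ne S'$, and

$$0\le\tau_S\le(1-\gamma)^{|S|}\|g_S\|^2.\tag{5}$$

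**Lemma 2.** The lifted objective is

$$h^l=\|g^2-1\|^2=\big\||g|^2-1\big\|^2+2\sum_S\big(\|g_S\|^2-\tau_S\big).\tag{6}$$

Under Assumption 1, it is coercive and vanishes only at $g=\pm1$. Every SOP of the symmetric problem satisfies

$$E[\bar g^2g\psi]=E[g\psi]\qquad\text{for all }\psi\in\mathcal V,\tag{7}$$

$$W_g(\psi):=2\|g\psi\|^2+E[\bar g^2\psi^2]\ \ge\ E[\psi^2]\qquad\text{for all symmetric }\psi\in\mathcal V.\tag{8}$$

Both lemmas are proved in Appendix A.

## 4 Symmetric Tensors of Arbitrary Rank are Benign

The first term of (6) favors $|g|=1$, and the second penalizes non-constant $g$. A spurious solution thus resembles two phases, $g\approx1$ and $g\approx-1$, separated by an interface. Under a Gaussian weight, translating an interface lowers its energy, and a large block of exchangeable modes should behave like a Gaussian. The difficulty is that $g$ can have degree $l$, so its dependence on a block need not be close to linear.

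The proof has three steps:

1. An energy identity bounds the change in $g$ when a block is resampled.
2. A doubling inequality shows that the fourth moment of this change decays faster than linearly as the block shrinks.
3. On a block where it is small enough, a symmetrized derivative of $g$ violates (8).

Lemmas 3, 4 and 5 carry out these steps. The proofs omitted from this section are in Appendix B.

### 4.1 Resampling Blocks of Modes

In the next three lemmas, Assumption 1 holds, $l\ge2$, and $g$ is a **spurious SOP of the symmetric problem**. Let $g^B$ be $g$ with the modes in $B$ replaced by fresh modes. For $|B|=k$, define

$$P=|g|^2,\qquad F=g^2,\qquad\Psi(k)=\|g-g^B\|_4^4,\qquad \lambda=\sum_{S\ni1}\tau_S,\qquad \nu=\frac{24\lambda}{\gamma^2l}.$$

**Lemma 3.** We have $\lambda>0$ and $\sum_{S\supseteq\{1,2\}}\tau_S\le\nu$. For every block $B$ of size $k$,

$$\tfrac12\|D_BP\|^2+\tfrac14\|D_BF\|^2+\tfrac18\Psi(k)=\sum_{S\cap B\ne\emptyset}\tau_S\le k\lambda.\tag{9}$$

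### 4.2 Main Ideas and Results

Identity (9) gives $\Psi(k)\le8k\lambda$. At this size, the linearization errors are as large as the terms we need to compare. The key step improves this bound.

**Lemma 4.** There is an absolute constant $\kappa>0$ such that, for integers $K\le k\le l/4$,

$$\Psi(2k)\ge2(1+\kappa)\Psi(k)-16k^2\nu .$$

**Lemma 5.** Let $\epsilon=\gamma/7$. No integer $k\in[K,l]$ satisfies both $\Psi(k)\le\epsilon^2k\lambda$ and $k\nu\le\epsilon^2\lambda$.

Combining the lemmas gives the main result.

**Theorem 1.** There is an absolute constant $C$ with the following property. If Assumption 1 holds and

$$l\ \ge\ K\,(2/\gamma)^C,$$

then the only SOPs of the symmetric problem are $\pm z^{\otimes l}$.

*Proof.* Suppose that $g$ is a spurious SOP. Let $\omega(k)=\Psi(k)/(k\lambda)\le8$ and $k_j=2^j\lceil K\rceil$. Let $J$ be the least integer with $(1+\kappa)^J\ge16/\epsilon^2$. For a large enough absolute $C$, the hypothesis implies $l\ge384k_J/(\gamma\epsilon)^2$. Hence $k_J\le l/4$ and $8k_J\nu/\lambda\le\epsilon^2/2$.

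Lemma 4 gives $(1+\kappa)\omega(k_j)\le\omega(k_{j+1})+8k_j\nu/\lambda$ for $j<J$. Iterating,

$$\omega(k_0)\le8(1+\kappa)^{-J}+8k_J\nu/\lambda\le\epsilon^2.$$

Thus $k_0$ contradicts Lemma 5. Lemma 2 identifies the global minimizers. ∎

GD preserves symmetry, as observed in [1], so no explicit constraint is needed.

**Corollary 1.** Under the hypotheses of Theorem 1, fix any ball in the space of symmetric tensors. For every sufficiently small step size, GD on (2) converges to $\pm z^{\otimes l}$ from almost every initial point in that ball.

The same coordinates also handle well-conditioned operators, for which Assumption 1 may fail. RIP theory does not settle this case, because even the lift of an exact isometry shrinks the squared norm of some symmetric rank-2 matrices by the factor $2^{1-l}$.

**Theorem 2.** There is an absolute $\delta>0$ with the following property. Suppose that $(1-\delta)\|M\|_F^2\le\|\mathcal A(M)\|^2\le(1+\delta)\|M\|_F^2$ for all symmetric $M$, of any rank. Then for all $n$ and $l$, the only SOPs of (2), and of the symmetric problem, are $\pm z^{\otimes l}$.

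## 5 Symmetry and a High Lifting Level are Necessary

The proofs for this section and the next are in Appendix C.

**Proposition 1.** Let Assumption 1 hold, and let $\hat x$ be a spurious SOP of (1). Then $\hat x\otimes z^{\otimes(l-1)}$ is a spurious SOP of (2) for every $l$. Its Hessian is positive definite whenever the Hessian at $\hat x$ is.

The extra variables alone therefore remove no spurious solution. This may bear on the poor performance of perturbed GD reported in [1], since isotropic noise breaks symmetry.

**Proposition 2.** Let $0<\theta\le1$ and $0<\beta\le1/16$. There is an instance with $n=2$ that satisfies Assumption 1, has

$$\beta/3\le\gamma\le2\beta,\qquad 1/(2\theta)\le K\le12/\theta,$$

and whose symmetric problem has a spurious local minimizer at every level $l\le1/(16\beta\theta)$. In particular, this holds for every $l\le K/(576\gamma)$.

Hence the dependence on $K$ in Theorem 1 is optimal, and the dependence on $\gamma$ is optimal up to the exponent.

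## 6 Examples

### 6.1 Perturbed Matrix Completion

Suppose that $\|\mathcal A(M)\|^2=\sum_{i,j}\Omega_{ij}M_{ij}^2$ for symmetric $M$, where $\Omega$ is symmetric and entrywise nonnegative with a positive diagonal. Let $T$ be the support of $z$, with $|T|\ge2$.

**Corollary 2.** Suppose that $\Omega_{TT}\succeq0$ and that the graph of its nonzero entries is connected. Then $\pm z^{\otimes l}$ are the only SOPs of the symmetric problem for all large $l$. If the entries of $\Omega_{TT}$ lie in $[\rho^2,1]$, then $l\ge(2/\rho)^{2C+4}$ suffices, regardless of $n$ and $z$.

The benchmark of [6], used in [1, 2], has $\Omega_{ij}=\rho^2$ for distinct odd $i,j$, and $\Omega_{ij}=1$ otherwise. Its RIP constant tends to 1 as $\rho\to0$. Let $z$ be the indicator of the $s=\lceil n/2\rceil$ odd indices. Then $\Omega_{TT}=(1-\rho^2)I+\rho^2\mathbf 1\mathbf 1^\top\succeq0$, and we obtain two conclusions.

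- A level polynomial in $1/\rho$ suffices for every $n$. Already for $n=3$, a level above $1/(16\rho^2)$ is necessary.
- For $\rho^2=1/(16s)$, problem (1) has at least $2^s-2$ spurious local minimizers. The symmetric problem has none from a level $O(n)$ onward.

Corollary 2 also covers missing entries. For $z$ with no zero coordinate, take $\Omega$ to be the adjacency matrix plus the degree matrix of a connected graph. A tree gives $m=2n-1$ measurements, and for $n\ge3$ there is no RIP constant $\delta_2<1$.

### 6.2 Quadratic Activations

Training a single quadratic neuron corresponds to $A_i=d_id_i^\top$. Then $\mathcal G(X)=\sum_i(d_i^\top Xd_i)^2$ and $U=\sum_i(d_i^\top z)^2d_id_i^\top$. Thus (A1) and (A2) hold for all data, but (A3) fails. Both $\mathcal G$ and $U$ are additive over measurements, so Theorem 1 applies once the entries of $M^*$ are also observed with a common positive weight, however small.

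## 7 Conclusion

Under Assumption 1, lifting removes every spurious solution, and symmetry is the only structure an algorithm must preserve. Our results are limited to rank-1 ground truths. We do not know the optimal exponent $C$, whether (A2) can be dropped, or what happens for unperturbed quadratic activations, where $\gamma=0$.

## Appendix A Supporting Lemmas

**Proof of Lemma 1.** Let $Y=[y_0,\dots,y_{n-1}]$. On one mode, the definition of $E$ gives

$$\Big\|\sum N_{aa'}\zeta_a\zeta_{a'}\Big\|^2=\|\mathcal A(YNY^\top)\|^2\le K\|N\|_F^2,\qquad \Big\|\sum N_{aa'}\zeta_a\bar\zeta_{a'}\Big\|^2=\mathcal G(YNY^\top).\tag{10}$$

Both forms are positive semidefinite, and hence so are their tensor powers. The $E_B$ commute and are self-adjoint and idempotent. This proves (a).

Part (b) is Cauchy–Schwarz in one of the two spaces, together with $\|f\bar f'\|=\|ff'\|$. Part (c) follows from $E[|f|^2|f'|^2]=\|ff'\|^2$ and (4).

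In (d), the product bound is a case of (b), and applying it to $(f+f')^2$ gives the triangle inequality. Finally, $E_B|f|^2$ equals $|E_Bf|^2$ plus a sum of squares. Hence $\||E_Bf|^2\|\le\|E_B|f|^2\|\le\||f|^2\|$. ∎

**Proof of Lemma 2.** The first equality in (6) follows by expanding $\mathbf w$ in the product basis. The second follows from $E|g|^2-Eg^2=\sum_S(\|g_S\|^2-\tau_S)$. By (5), $h^l\ge(\|g\|^2-1)^2$, which gives coercivity. Also by (5), $h^l=0$ forces $g_S=0$ for all $S\neq\emptyset$, and hence $g=\pm1$. Next,

$$h^l(g+t\psi)=h^l(g)+4tE[(\bar g^2-1)g\psi]+2t^2\big(W_g(\psi)-E\psi^2\big)+O(t^3).$$

Since $h^l$ is permutation invariant, its gradient at a symmetric tensor is symmetric. Thus (7) holds for non-symmetric $\psi$ as well. ∎

We will also use the following identity for $f,f'\in\mathcal V$. It follows from expansion, $E\bar p=Ep$, and the parallelogram law.

$$\begin{aligned}E[(\bar f^2f-\bar f'^2f')(f-f')]&=\tfrac12\big\||f|^2-|f'|^2\big\|^2+\tfrac12\|f(f-f')\|^2+\tfrac12\|f'(f-f')\|^2\\&=\tfrac12\big\||f|^2-|f'|^2\big\|^2+\tfrac14\|f^2-f'^2\|^2+\tfrac14\|f-f'\|_4^4 .\end{aligned}\tag{11}$$

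For symmetric $g$ and a block $B$, split $g$ into its parts of degree $0$, $1$ and at least $2$ in the modes of $B$:

$$g=u+\xi+\eta,\qquad \xi=\sum_{i\in B}\sum_{a\ge1}\zeta_{ia}\phi_a .\tag{12}$$

Here $u$ and the $\phi_a$ do not involve $B$, and symmetry makes $\phi_a$ independent of $i$. Put

$$\Delta=\xi+\eta,\qquad|\phi|^2=\sum_a|\phi_a|^2,\qquad\Phi=|B|\cdot\big\||\phi|^2\big\|.$$

**Lemma 6.** If $|B|=k\ge K$, then $\tfrac12\|\xi\|_4^2\le\Phi\le\|\Delta\|_4^2\le\|g-g^B\|_4^2$.

*Proof.* Take $B=[k]$, and let $\xi_i=\sum_a\zeta_{ia}\phi_a$. In the expansion of $E|\xi|^4$, a term vanishes if some mode of $B$ occurs in it exactly once. Lemma 1(b) then gives

$$\|\xi\|_4^4\le k\|\xi_1^2\|^2+3k(k-1)\big\||\phi|^2\big\|^2 .$$

Tensoring the inequality in (10) with the positive semidefinite form on the other modes gives $\|\xi_1^2\|^2\le K\sum_{a,a'}\|\phi_a\phi_{a'}\|^2=K\||\phi|^2\|^2$. Hence $\|\xi\|_4^4\le4\Phi^2$.

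Next, $E_B|\Delta|^2$ equals $k|\phi|^2$ plus a sum of squares, so $\Phi\le\|\Delta\|_4^2$. Finally, $\Delta$ is the average of $g-g^B$ over the fresh modes, and Lemma 1(d) applies. ∎

## Appendix B Proofs for Section 4

### B.1 Proof of Lemma 3

Exchanging $B$ with its fresh copy preserves $E$. Hence the left side of (11), with $f=g$ and $f'=g^B$, equals $2E[\bar g^2g\,D_Bg]$. By (7), this is $2\sum_{S\cap B\neq\emptyset}\tau_S$. Since $\|P-P^B\|^2=2\|D_BP\|^2$, and likewise for $F$, the identity in (9) follows. The inequality is a union bound.

Let $q=Eg^2$. Taking $\psi=g$ in (7) gives $\|F\|^2=q$, so $h^l=1-q$ and $\|g\|^2\le\sqrt q$. Taking $\psi=1$ in (8) gives $2\sqrt q+q\ge1$. Hence $q\ge(\sqrt2-1)^2>1/6$.

Commuting projections satisfy $I-E\preceq\sum_iD_{\{i\}}$, so (9) gives

$$q\,h^l=\|F\|^2-(EF)^2\le l\|D_{\{1\}}F\|^2\le4l\lambda .$$

Therefore $0<h^l\le24l\lambda$. By (5),

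$$\|g_S\|^2-\tau_S\ge\big(\exp(\gamma|S|)-1\big)\tau_S\ge\tfrac12\gamma^2|S|^2\tau_S.$$

Symmetry and (6) now yield

$$\sum_{S\supseteq\{1,2\}}\tau_S\le l^{-2}\sum_S|S|^2\tau_S\le\frac{h^l}{\gamma^2l^2}\le\nu.\qquad∎$$

### B.2 Proof of Lemma 4

Fix disjoint blocks $B,B'$ of size $k$, and write

$$\Psi=\Psi(k),\qquad\mu=\tfrac12\|D_BD_{B'}P\|^2+\tfrac14\|D_BD_{B'}F\|^2,\qquad\Lambda=\mu+k^2\nu .$$

Let $\chi$ be the sum of $\tau_S$ over the sets $S$ that meet both blocks. Lemma 3 gives $\chi\le k^2\nu$. Apply (9) to $B$, $B'$ and $B\cup B'$. Since $D_B+D_{B'}-D_{B\cup B'}=D_BD_{B'}$, we obtain

$$\Psi(2k)-2\Psi=8(\mu-\chi)\ge8\Lambda-16k^2\nu .$$

It therefore suffices to prove $\Psi\lesssim\Lambda$. Below, $u,\xi,\eta,\phi,\Delta,\Phi$ refer to the decomposition (12) for the block $B\cup B'$.

**Step 1: $\Psi\lesssim\Phi^2+\Lambda$.** Let $v=u+\xi$, $X=\|\xi\|_4^2$ and $Z^2=\|g\eta\|^2+\|v\eta\|^2$. Since $\eta^2=g\eta-v\eta$, we have $\|\eta\|_4^2\le\sqrt2Z$. By (7) and Lemma 3,

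$$E[\bar g^2g\eta]=E[g\eta]\le\tbinom{2k}{2}\nu\le2\Lambda.$$

In $E[\bar v^2v\eta]$, the terms of order $0$ and $1$ in $\xi$ vanish, because every monomial of $\eta$ involves at least two modes of the block. Substituting $u=v-\xi$ in the remaining terms and using Lemma 1 gives

$$|E[\bar v^2v\eta]|=\big|E[(2\bar v|\xi|^2+v\bar\xi^2-2\bar\xi^2\xi)\eta]\big|\le3ZX+2X^{3/2}\|\eta\|_4 .$$

The first line of (11), with $f=g$ and $f'=v$, now gives $Z^2\lesssim\Lambda+ZX+X^{3/2}Z^{1/2}$. By Young's inequality, $Z^2\lesssim\Lambda+X^2$. Since $g-g^B=\Delta-\Delta^B$, Lemma 6 yields

$$\Psi\le16\|\Delta\|_4^4\lesssim X^2+Z^2\lesssim\Phi^2+\Lambda.$$

**Step 2: $\Phi\le2Q$, where $Q=\|(g-g^B)(g-g^{B'})\|$.** Averaging $|g-g^B|^2$ over its fresh modes gives $|D_Bg|^2+E_B|D_Bg|^2$, and likewise for $B'$. By Lemma 1(c),

$$Q^2\ge E\big[E_B|D_Bg|^2\cdot E_{B'}|D_{B'}g|^2\big]=E\big[E_{B\cup B'}|D_Bg|^2\cdot E_{B\cup B'}|D_{B'}g|^2\big].$$

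The equality holds because the first factor on its left does not involve $B$, and the second does not involve $B'$. Each factor on the right equals $k|\phi|^2$ plus a sum of squares. Hence $Q^2\ge k^2\||\phi|^2\|^2=\Phi^2/4$.

**Step 3: $Q^2\lesssim\Lambda+\sqrt{\Lambda\Psi}$.** For $s,t\in\{\pm1\}$, let $g(s,t)$ be $g$ with $B$ resampled if $s=-1$ and $B'$ resampled if $t=-1$. Expand

$$g(s,t)=f_0+sf_1+tf_2+stf_{12},\qquad |g(s,t)|^2=P_0+sP_1+tP_2+stP_{12}.$$

Then $P_0=|f_0|^2+|f_1|^2+|f_2|^2+|f_{12}|^2$. The $st$-coefficient of $g(s,t)^2$ is $F_{12}=2(f_0f_{12}+f_1f_2)$. Moreover,

$$\|P_{12}\|^2=\tfrac14\|D_BD_{B'}P\|^2\le\mu,\qquad\|F_{12}\|^2=\tfrac14\|D_BD_{B'}F\|^2\le\mu .$$

The average of $f_{12}$ over the fresh modes is $\frac14D_BD_{B'}g$, so (7) gives $E[P\bar gf_{12}]=\chi/4$. Exchanging a block with its copy flips $s$ or $t$ and preserves $E$. Only terms that are even under both flips survive, so

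$$\chi/4=R^2+E[P_1\bar f_2f_{12}]+E[P_2\bar f_1f_{12}]+E[P_{12}\bar f_0f_{12}],\tag{13}$$

where

$$R^2:=E[P_0|f_{12}|^2]=\|f_0f_{12}\|^2+\|f_1f_{12}\|^2+\|f_2f_{12}\|^2+\|f_{12}^2\|^2.$$

The last term of (13) is at most $\sqrt\mu R$ in absolute value.

For the term involving $P_2$, note that $f_1+f_{12}=\frac12(g-g^B)$. The same parity argument gives

$$E[P_2\bar f_1f_{12}]=\tfrac12E\big[P_2|f_1+f_{12}|^2\big]=\tfrac1{16}E\big[D_{B'}P\cdot|g-g^B|^2\big].$$

By symmetry, the right side is unchanged if $B'$ is replaced by any other block of size $k$ in $[l]\setminus B$. Since $k\le l/4$, there are $N\ge l/(2k)$ disjoint such blocks $B_j$. By (9),

$$\Big\|\frac1N\sum_jD_{B_j}P\Big\|^2\le\|D_BD_{B'}P\|^2+\frac1N\|D_BP\|^2\le2\mu+\frac{4k^2\lambda}{l}\le2\Lambda .$$

Averaging over $j$ and applying Cauchy–Schwarz gives $|E[P_2\bar f_1f_{12}]|\le\frac1{16}\sqrt{2\Lambda\Psi}$. The term involving $P_1$ obeys the same bound. Hence (13) implies $R^2\lesssim\Lambda+\sqrt{\Lambda\Psi}$.

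Finally,

$$\tfrac14(g-g^B)(g-g^{B'})=\tfrac12F_{12}+(-f_0+f_1+f_2+f_{12})f_{12},$$

so $Q\le2\sqrt\mu+8R$. This completes Step 3.

Together, the three steps give $\Psi\lesssim\Lambda+\sqrt{\Lambda\Psi}$, and therefore $\Psi\lesssim\Lambda$. ∎

### B.3 Proof of Lemma 5

Suppose that such a $k$ exists, and use (12) with $B=[k]$. Lemma 6 gives $\|\Delta\|_4^4\le\epsilon^2k\lambda$. Put

$$\sigma=\sum_ac_aE\phi_a^2,\qquad p=\sum_a\|u\phi_a\|^2,\qquad r=\sum_ac_aE[\bar u^2\phi_a^2].$$

Lemma 1(b) gives $|r|\le p$. Lemma 3 gives

$$\sigma=\sum_{S\cap B=\{1\}}\tau_S\ge\lambda-k\nu\ge(1-\epsilon^2)\lambda.$$

**First-order condition.** Take $\psi=\xi$ in (7). The right side is $k\sigma$. On the left, substitute $g=u+\Delta$ and sort the terms by their order in $\Delta$.

- Order 0 vanishes.
- Order 1 equals $k(2p+r)$, by (4).
- Order 2 has absolute value at most $3\|u\xi\|\|\Delta\|_4^2$, where $\|u\xi\|^2=kp$.
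- Order 3 has absolute value at most $\|\Delta\|_4^3\|\xi\|_4\le2\|\Delta\|_4^4$, by Lemma 6.

Dividing by $k$,

$$|\sigma-2p-r|\le3\epsilon\sqrt{p\lambda}+2\epsilon^2\lambda.\tag{14}$$

**Second-order condition.** Let $\psi_a$ be the average of $\phi_a$ over all permutations of the $l$ modes. By Lemma 1(b), $0\le W_f(\psi)\le3\|f\psi\|^2$ for all $f,\psi\in\mathcal V$. Thus $W_g$ is convex and permutation invariant, and

$$W_g(\psi_a)\le W_g(\phi_a)=W_u(\phi_a)+W_\Delta(\phi_a),$$

where the equality uses $E_B\Delta=0$. By Lemma 6,

$$\sum_aW_\Delta(\phi_a)\le3E[|\Delta|^2|\phi|^2]\le3\|\Delta\|_4^4/k\le3\epsilon^2\lambda.$$

Since $0\le c_a\le1-\gamma$, it follows that

$$\sum_ac_aW_g(\psi_a)\le2(1-\gamma)p+r+3\epsilon^2\lambda .$$

The degree-$j$ part of $\phi_a$ is the sum of one symmetric kernel over the $j$-subsets of $[l]\setminus B$. Symmetrization extends the sum to all $j$-subsets of $[l]$ and multiplies it by $\pi_j=\binom{l-k}{j}/\binom lj\ge1-jk/l$. The contribution of this part to $E\phi_a^2$ is therefore multiplied by $\pi_j$. Consequently,

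$$\sum_ac_aE\psi_a^2\ge\sigma-\frac kl\sum_{S\ni1}(|S|-1)\tau_S\ge\sigma-k\nu\ge\sigma-\epsilon^2\lambda .$$

Summing (8) over the $\psi_a$ with weights $c_a$ now gives

$$\sigma\le2(1-\gamma)p+r+4\epsilon^2\lambda.\tag{15}$$

**Contradiction.** By (14) and (15), $2\gamma p\le3\epsilon\sqrt{p\lambda}+6\epsilon^2\lambda$, which forces $\sqrt{p/\lambda}\le3\epsilon/\gamma$. Then (14), $|r|\le p$ and $\sigma\ge(1-\epsilon^2)\lambda$ give

$$1\le3p/\lambda+3\epsilon\sqrt{p/\lambda}+3\epsilon^2\le39\epsilon^2/\gamma^2=39/49,$$

which is false. ∎

### B.4 Proof of Corollary 1

The iterates remain symmetric because the gradients are symmetric. By coercivity, for a small step size they remain in a compact sublevel set, and each step decreases $h^l$ by at least a fixed multiple of $\|\nabla h^l\|^2$. Bounded GD sequences with this property converge to an FOP when the objective is analytic [17].

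Modify $h^l$ outside a large ball so that it is $C^2$ with a globally $L$-Lipschitz gradient. For such a function and a step size below $1/L$, the initial points from which GD converges to an FOP with a negative Hessian eigenvalue form a null set [18]. Apply this on the symmetric subspace, and use Theorem 1. ∎

### B.5 Proof of Theorem 2

Scale $z$ so that $\|b\|=1$. By polarization, $\mathcal A$ preserves inner products of symmetric matrices up to $\delta$ times the product of their norms. Hence $\|z\|=1+O(\delta)$, and $H=\frac12(I+zz^\top)+O(\delta)$ in operator norm. The coordinates of Section 3 and conditions (7) and (8) require only $H\succ0$, so they remain available, although the $c_a$ may be negative.

For $Y=[y_1,\dots,y_{n-1}]$ we get $Y^\top z=O(\delta)$ and $Y^\top Y=2I+O(\delta)$. On one mode, uniformly over symmetric $N$ with $\|N\|_F=1$, it follows that

$$E[\zeta^\top N\zeta]=O(\delta),\qquad\Theta(N):=E[(\zeta^\top N\zeta)\bar\zeta]=O(\delta),\qquad\|\zeta^\top N\zeta\|^2=4+O(\delta).$$

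In particular, $c:=\max_{a\ge1}|c_a|=O(\delta)$.

**A comparison measure.** Let $G,G'$ be standard circular complex Gaussian vectors. Let $R_a$ be $\sqrt{c_a}$, possibly imaginary, times a standard real Gaussian. Take all of these independent, extend $\Theta$ complex-linearly, and set

$$\zeta'=V+R,\qquad V=\tfrac12G+\Sigma^{1/2}G'+2\Theta(GG^\top),\qquad\Sigma=\tfrac34I-8\Theta\Theta^*-\operatorname{diag}(|c_a|).$$

Write $E'$ for the expectation when each mode is an independent copy of $\zeta'$. For symmetric $N,N'$ we have $E'[G^\top NG\,\overline{G^\top N'G}]=2\langle N,N'\rangle$. Hence $\zeta'$ has the moments (4) and the third moments $\Theta$. So $E'$ and $E$ agree on polynomials of bidegree at most $(2,1)$ in every mode, and on their conjugates.

The linear part of $V$ has covariance at most $I$, and $E'|\langle\mathbf t,(G,G')^{\otimes j}\rangle|^2\le j!\|\mathbf t\|_F^2$ for every tensor $\mathbf t$. Hence $V^\top NV$ has $L^2$ norm at most $\sqrt2+O(\delta)$. The $L^2$ norms of $V^\top NR$ and $R^\top NR$ are at most $\sqrt c$ and $O(\delta)$. For small $\delta$, therefore,

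$$E'|\zeta^\top N\zeta|^2\le2+O(\sqrt\delta)\le\|\zeta^\top N\zeta\|^2.$$

As the lower moments agree, $\|\cdot\|^2$ dominates $E'|\cdot|^2$ on polynomials in $\zeta$ of degree at most 2. This order passes to tensor powers, so $E'|g|^4\le\|g^2\|^2$ for all $g\in\mathcal V$.

**Conclusion.** Let $g$ be an SOP of either problem. We use (7) and (8) only with $\psi\in\{1,g\}$. Put $\alpha=Eg$, $v=\|g\|^2$, $s=v-\alpha^2$ and $q=Eg^2=\|g^2\|^2$. Then

$$v^2\le E'|g|^4\le q\le\alpha^2+cs,$$

and $q>1/6$ as in B.1. Take $\delta$ small enough that $c\le1/12$. Then $0\le q-v^2\le v(1-v)-s/2$, so $v\le1$.

Condition (7) with $\psi=1$ reads $E'[(|g|^2-v)(\bar g-\alpha)]=\alpha(1-v)$. By Cauchy–Schwarz,

$$\alpha^2(1-v)^2\le(q-v^2)s\le\tfrac12v^2(1-v)^2 .$$

If $v<1$, then $\alpha^2\le q/2$, so $q\le2cs\le1/6$, a contradiction. Thus $v=1$ and $s=0$, which means $g=\pm1$. ∎

## Appendix C Proofs for Sections 5 and 6

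**Proof of Proposition 1.** Normalize $\|b\|=1$. The polynomial $g$ involves only mode 1, so its loss equals that of $\hat x$. Write $\psi=\sum_\alpha\psi_\alpha\zeta^\alpha$, where $\zeta^\alpha$ runs over the monomials in the other modes, and let $c_\alpha=E(\zeta^\alpha)^2\in[0,1]$. Only the constant monomial contributes to (7), so $g$ is an FOP.

Put $\mathcal J(\psi)=W_g(\psi)-E\psi^2\le3\|g\psi\|^2$. Each $\mathcal J(\psi_\alpha)$ is nonnegative because $\hat x$ is an SOP. By (4),

$$\mathcal J(\psi)=\sum_\alpha\Big(c_\alpha\mathcal J(\psi_\alpha)+2(1-c_\alpha)\|g\psi_\alpha\|^2\Big)\ge\tfrac23\sum_\alpha\mathcal J(\psi_\alpha).$$

Both claims follow. ∎

**Proof of Corollary 2.** For multi-indices $I,J$, let $\Omega_{IJ}=\prod_t\Omega_{i_tj_t}$ and $z_I=\prod_tz_{i_t}$. Then

$$h^l=\sum_{I,J}\Omega_{IJ}(w_Iw_J-z_Iz_J)^2 .$$

Multiply the entries outside $T^l$ by a scalar $t$. The loss becomes a polynomial in $t^2$ with nonnegative coefficients, and its $t^4$ coefficient is at least $\sum_{I\notin T^l}\Omega_{II}w_I^4$. At an FOP these entries therefore vanish. Conversely, local minimizers of the problem restricted to $T^l$ are local minimizers of the full problem. We may thus assume $T=[n]$.

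With $d_i=\sum_j\Omega_{ij}z_j^2$, direct computation gives

$$\mathcal G(X)=\tfrac12\sum_{i,j}\Omega_{ij}(X_{ij}^2+X_{ii}X_{jj}),\qquad U_{ij}=\Omega_{ij}z_iz_j,\qquad H=\tfrac12(\operatorname{diag}(d)+U).$$

So $\Omega\succeq0$ implies (A1) and (A2), and connectivity implies (A3). Since $0\preceq U\preceq H$,

$$\tfrac12\operatorname{diag}(d)\preceq H\preceq\operatorname{diag}(d),\qquad K\le4\|b\|^2\max_{i,j}\frac{\Omega_{ij}}{d_id_j}.\tag{16}$$

Now let $\rho^2\le\Omega_{ij}\le1$ and $\|z\|=1$. Then (16) gives $K\le4\rho^{-4}$ and $H\preceq I$. If $y^\top Hz=0$, then (3) gives

$$y^\top(H-U)y\ge\tfrac{\rho^2}2\min_t\|y-tz\|^2\ge\tfrac{\rho^2}2\,y^\top Hy.$$

Hence $\gamma\ge\rho^2/2$, and Theorem 1 applies. ∎

**Proof of Proposition 2.** Take $z=(1,1)^\top$ and

$$\Omega=\begin{pmatrix}1&\beta\theta\\\beta\theta&\theta\end{pmatrix}.$$

Assumption 1 holds by the preceding proof. With $v=(1,-1)^\top$, we have $H-U=\frac{\beta\theta}2vv^\top$, so $\gamma=\frac{\beta\theta}2v^\top H^{-1}v$. The bounds on $\gamma$ and the upper bound on $K$ follow from (16). Testing $\mathcal A$ on $e_2e_2^\top$ gives $K\ge\theta/H_{22}^2\ge1/(2\theta)$.

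A symmetric tensor has a common entry $w_j$ at all multi-indices that contain the index 2 exactly $j$ times. Consider the region $\{w_0\ge0\ge w_1\}$. On its boundary, the terms with $I=J$ give $h^l\ge\min(1,l\theta)$. At the point with $w_0=1$ and $w_j=-1$ for $j\ge1$,

$$h^l=8\big((1+\beta\theta)^l-1\big)<16\,l\beta\theta\le\min(1,l\theta).$$

By coercivity, $h^l$ attains its minimum over the region at an interior point. This is a local minimizer different from $\pm z^{\otimes l}$, so it is spurious by Lemma 2. ∎

**The benchmark of Section 6.1.** For $n=3$ and $\rho^2\le1/16$, the problem restricted to $T$ is the instance above with $\theta=1$ and $\beta=\rho^2$. This gives the stated lower bound on the level.

For general $n$, the formulas for $U$ and $H$ give $\gamma=s\rho^2/(s\rho^2+2-2\rho^2)$, and (16) gives $K\le4s$. If $\rho^2=1/(16s)$, then $\gamma\ge1/33$, so a level $O(n)$ suffices.

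In that case, one quarter of the $i$-th partial derivative of (1), restricted to $T$, is

$$(x_i^2-1)x_i+\rho^2\sum_{j\ne i}(x_ix_j-1)x_j.$$

The set $\{\frac12\le|x_j|\le\frac32\text{ for all }j\in T\}$ consists of $2^s$ boxes. On each box, the second term is at most $39/128<3/8$ in absolute value. The loss therefore decreases inward at every face, and each box contains a local minimizer in its interior. Only two of the boxes contain $\pm z$. ∎
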